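\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\fb}{\mathrm{f}}
\newcommand{\ol}{\mathrm{o}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the Optimal Queue Decay Rate of Coded\\
Transmission over Mixing Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the overflow probability of a transmit buffer can decay when every code is allowed.
The queue is the number of bits that the transmitter stores.
The loss is the probability that the queue exceeds $\tau$ plus the probability of a decoding error.
We treat finite-state channels whose output law depends on the initial state by at most a constant factor, including Gilbert-Elliott channels with errors, erasures and a hidden state.
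Arrivals obey a similar mixing condition, and their sizes are known at the receiver.
With output feedback, the least loss decays in $\tau$ with exponent $\theta$, where $\theta$ is the crossing point, assumed unique, of the log-moment generating function of the arrivals and Gallager's function of the channel.
This holds at every load, and it provides a coding theorem for effective capacity.
Without feedback, the corresponding formula holds whenever it gives $\theta \leq 1$ per bit of buffer, and this threshold cannot be raised in general.
\end{abstract}

\section{Introduction}

A transmitter must hold on to data until it is safe to forget them.
When traffic is bursty or the channel is unreliable, the amount held fluctuates, and a central design question is how quickly the probability of a large backlog decreases.
For a given service process, the answer comes from the theory of effective bandwidths~\cite{Chang}.
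Wu and Negi brought this theory to wireless links under the name \emph{effective capacity}~\cite{WuNegi}.
In their model, and in most of its successors, the queue drains like a fluid at the Shannon capacity of the current channel state.
This service process is postulated rather than derived from a code.

Parag, Chamberland, Pfister and Narayanan~\cite{Parag} replaced the fluid with an actual coding scheme.
They computed the queue distribution for random block codes with retransmissions over a Gilbert-Elliott erasure channel, and they optimized the code rate.
In their experiments, the best rate hardly depends on the queue threshold but depends strongly on the channel parameters.
Related work models service through the normal approximation for block codes~\cite{Gursoy}.
Such analyses optimize within one architecture.
They leave open what the best decay rate is over all codes, especially when the channel makes errors that the receiver cannot locate.

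Information theory offers partial answers.
On a noiseless link, the overflow exponent of variable-length source codes is governed by R\'enyi entropy~\cite{Jelinek,Humblet}.
For convolutional codes of rate $R$ without feedback, the error exponent per bit of constraint length is at most the root $\theta$ of $E_0(\theta) = \theta R$, where $E_0$ is Gallager's function.
This bound is attained when $\theta \leq 1$~\cite{Yudkin,Viterbi,Forney}.
Sahai showed that the same curve bounds the fixed-delay exponent of symmetric memoryless channels with feedback, and that it is attained on erasure channels~\cite{Sahai}.
The function $E_0$ also governs the moments of guesswork and of list size~\cite{Arikan,Bunte}.
Feedback codes for streaming over general noisy channels, such as those of~\cite{Guo}, are designed for delay and do not account for the storage they use.

In this article, we define the queue as everything that the transmitter stores and optimize over all transmitters and receivers.
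Let $\Lambda$ be the log-moment generating function of the arrivals, whose sizes are known at the receiver, and let $E$ be the Gallager function of the channel.
We assume that the channel and the arrivals satisfy the mixing conditions stated below, and that $\Lambda$ and $E$ meet at most once on $(0,\infty)$.
With output feedback, we prove that the optimal decay rate is the point where these two functions cross.
The operational effective capacity is therefore $E(\theta)/\theta$, the R\'enyi capacity of order $1/(1+\theta)$.
The result has no critical rate, and it needs neither channel symmetry nor knowledge of the state.
To our knowledge, it is new even for the binary symmetric channel.
Without feedback, we obtain the optimal decay rate whenever the crossing occurs at $\theta \leq 1$.
We optimize storage only, and we make no claim of optimality for delay.

Our transmitter keeps a stack.
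It removes bits to choose a codeword, observes the channel output, and puts back what the receiver still needs to identify that codeword.
Describing past uncertainty and decoding backward are ideas of Ahlswede~\cite{Ahlswede} and of Ooi and Wornell~\cite{Ooi}.
The stack discipline is that of bits-back compression~\cite{Townsend}, and the codeword lengths follow Campbell~\cite{Campbell} and Arimoto~\cite{Arimoto}.
The converse uses the tilted channel of the sphere-packing bound~\cite{SGB}, stopped at a first-passage time.
This stopping is what lets it handle asymmetric channels with feedback.

\section{Channel Abstraction and Coding}
\label{section:Channel}

Logarithms are in base two.
In slot $t$, the channel accepts an input $x_t$ and draws its output and next state from a fixed kernel $\Pr(y_t, c_t \mid x_t, c_{t-1})$.
The two alphabets and the state space $\mathcal{C}$ are finite.
Let $W(y^n | x^n, c)$ be the law of $n$ outputs from initial state $c$.
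We call the channel \emph{mixing} if there is a constant $\kappa$ such that
\begin{equation} \label{eq:mixing}
W(y^n | x^n, c) \leq \kappa \, W(y^n | x^n, c')
\end{equation}
for all $n$, $x^n$, $y^n$, $c$ and $c'$.
This property is assumed throughout.
Memoryless channels satisfy it with $\kappa = 1$.

Our main example is the Gilbert-Elliott channel.
Its state moves on $\{b, g\}$ according to
\begin{equation*}
\mathbf{P} = \begin{bmatrix} 1 - \alpha & \alpha \\ \beta & 1 - \beta \end{bmatrix},
\qquad 0 < \alpha, \beta < 1 .
\end{equation*}
In the new state $c$, the input bit is erased with probability $\varepsilon_c$ and flipped with probability $p_c$.
We speak of the \emph{erasure} channel when $p_b = p_g = 0$ and of the \emph{error} channel when $\varepsilon_b = \varepsilon_g = 0$.
Condition \eqref{eq:mixing} holds with $1/\kappa$ equal to the smallest entry of $\mathbf{P}$.

\subsection{Codewords and Gallager's Function}

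We treat two settings in parallel.
In the \emph{open-loop} setting, a codeword $u$ of length $n$ is an input sequence.
In the \emph{feedback} setting, it is a collection of maps $x_t = u_t(y^{t-1})$, $1 \leq t \leq n$.
The subscripts $\ol$ and $\fb$ distinguish the settings, and a statement without a subscript applies to both.

Fix a reference initial state, and let $W_n(y|u)$ be the resulting law of the output block $y$ under codeword $u$.
For $\theta > 0$ we always write $s = 1/(1+\theta)$, so that $s\theta = 1 - s$.
Given a distribution $p$ on codewords, put $\phi(y) = \sum_u p(u) W_n(y|u)^s$, and define
\begin{equation*}
e_n(\theta) = \max_p \Big( - \log \sum_y \phi(y)^{1/s} \Big) .
\end{equation*}
From now on, $p$ is a maximizer.
The optimality conditions~\cite[Thm.~5.6.5]{Gallager} state that
\begin{equation} \label{eq:KKT}
\sum_y W_n(y|u)^s \phi(y)^{\theta} \geq 2^{-e_n}
\end{equation}
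for every $u$, with equality when $p(u) > 0$.
Hence the distribution $q(y) = 2^{e_n} \phi(y)^{1/s}$ satisfies
\begin{equation} \label{eq:center}
\sum_y W_n(y|u)^s q(y)^{1-s} \geq 2^{-s e_n} \quad \text{for every } u .
\end{equation}
Conversely, if any distribution $q$ satisfies \eqref{eq:center} with a number $e$ in place of $e_n$, then $e_n \leq e$.
To see this, average over $p$ and apply H\"older's inequality, $\sum_y \phi \, q^{1-s} \leq ( \sum_y \phi^{1/s} )^s$.

\subsection{Long Blocks}

\begin{lemma} \label{lemma:limit}
The limit $E(\theta) = \lim_n e_n(\theta)/n$ exists, and $|e_n(\theta) - n E(\theta)| \leq \log \kappa$ for all $n$.
Moreover, $E(\theta)/\theta$ is nonincreasing.
\end{lemma}

\begin{IEEEproof}
Let $u_y$ be the continuation of codeword $u$ after the first $m$ outputs $y$.
By \eqref{eq:mixing}, $W_{m+n}(y, y'|u)$ is within a factor $\kappa$ of $W_m(y|u) W_n(y'|u_y)$.
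The product of the two maximizers therefore gives $e_{m+n} \geq e_m + e_n - \log \kappa$.
The product of the two distributions $q$ satisfies \eqref{eq:center} with $e = e_m + e_n + \log \kappa$, as one sees by summing over $y'$ first.
Thus $|e_{m+n} - e_m - e_n| \leq \log \kappa$, and Fekete's lemma yields the first two claims.
For fixed $p$, the function being maximized is concave in $\theta$ and vanishes at zero~\cite[Thm.~5.6.3]{Gallager}.
This gives the last claim.
\end{IEEEproof}

The lemma makes $E$ computable to any accuracy.
For a memoryless channel, it shows that $E_{\fb} = E_{\ol} = e_1$, which is the classical function $E_0$.

Both of our codes rely on the equality case of \eqref{eq:KKT}.
Suppose that a codeword $u$ with $p(u) > 0$ is sent from any initial state.
By \eqref{eq:mixing}, the output $Y$ has $W_n(Y|u) > 0$, and
\begin{equation} \label{eq:service}
\Ex \bigg[ \Big( \frac{\phi(Y)}{W_n(Y|u)^s} \Big)^{\theta} \bigg]
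\leq \kappa 2^{-e_n} \leq \kappa^2 2^{-n E(\theta)} .
\end{equation}

\section{Arrival and Departure Processes}
\label{section:Arrivals}

In slot $t$, a string $S_t$ of $A_t \geq 0$ bits arrives.
Given the counts $\{A_t\}$, all bits are independent and uniform.
The arrivals are independent of the channel noise.
As in~\cite{Parag}, framing is not charged to the code, and so the receiver knows the counts.

We assume that the counts are mixing with some period $N_0$.
That is, for each multiple $t$ of $N_0$, the conditional law of $(A_{t+1}, A_{t+2}, \ldots)$ given the earlier counts lies between $1/\kappa$ and $\kappa$ times the law of $(A_1, A_2, \ldots)$.
We enlarge $\kappa$ if necessary.
This covers the Bernoulli arrivals of geometric packets in~\cite{Parag}, constant rational rates, and traffic modulated by a finite Markov chain with positive transition probabilities.
As in Lemma~\ref{lemma:limit}, there is a function $\Lambda(\theta) \in [0, \infty]$ such that
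\begin{equation} \label{eq:arrivals}
\kappa^{-2} 2^{n \Lambda}
\leq \Ex \big[ 2^{\theta (A_{t+1} + \cdots + A_{t+n})} \,\big|\, \text{past} \big]
\leq \kappa^2 2^{n \Lambda}
\end{equation}
whenever $t$ and $n$ are multiples of $N_0$.
The effective bandwidth $\Lambda(\theta)/\theta$ is nondecreasing.

A general code has no identifiable departures, because it may store arbitrary functions of the data.
We therefore measure storage directly.
At the end of slot $t$, the transmitter holds a binary string $M_t$, and the \emph{queue length} $Q_t$ is the length of this string.
The input $X_t$ is a function of $(M_{t-1}, S_t)$.
The new memory $M_t$ is a function of $(M_{t-1}, S_t, Y_t)$ in the feedback setting, and of $(M_{t-1}, S_t)$ in the open-loop setting.
These functions may vary with $t$ and may depend on independent randomness shared with the receiver.
The receiver forms an estimate $\hat{S}_t$ from this randomness and from all counts and outputs, past and future.

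The \emph{loss} of such a system at threshold $\tau$ is
\begin{equation*}
L(\tau) = \limsup_{T \rightarrow \infty} \frac{1}{T} \sum_{t=1}^T
\Big( \Pr(Q_t > \tau) + \Pr(\hat{S}_t \neq S_t) \Big) .
\end{equation*}
The second term prevents a transmitter from shortening its queue by discarding data.
For a system that makes no errors, $L(\tau)$ is the tail probability studied in~\cite{Parag}, with the queue counted in bits instead of packets.
For a system with $\tau$ bits of memory, it is the error rate.
We write $L^*(\tau)$ for the infimum of $L(\tau)$ over all systems.

\section{Queueing Behavior}
\label{section:Queueing}

In each of the two settings, define the crossing point
\begin{equation*}
\theta^* = \sup \{ \theta > 0 : \Lambda(\theta) < E(\theta) \} \in [0, \infty] ,
\end{equation*}
with $\sup \emptyset = 0$.
By monotonicity, $\Lambda < E$ on $(0, \theta^*)$.
We call the crossing \emph{unique} if $\Lambda(\theta) = E(\theta)$ has at most one positive solution.
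This is automatic when $\Lambda(\theta)/\theta$ is strictly increasing where finite, as it is for the traffic of~\cite{Parag}.

\begin{theorem} \label{theorem:feedback}
Consider a mixing channel with feedback, mixing arrivals and a unique crossing.
Then
\begin{equation*}
\lim_{\tau \rightarrow \infty} - \tau^{-1} \log L_{\fb}^*(\tau) = \theta_{\fb}^* .
\end{equation*}
Furthermore, the following hold for every $0 < \theta < \theta_{\fb}^*$.
\begin{enumerate}
\item[(a)] For all large $\tau$, there is a deterministic time-invariant transmitter with $Q_t \leq \tau$ such that every $S_t$ is decoded within $O(\tau^3)$ slots with error probability at most $2^{-\theta\tau}$.
\item[(b)] There is a single deterministic system, with no bound on decoding delay, that has error probability zero and satisfies $\sup_t \Pr(Q_t > \tau) = O(2^{-\theta\tau})$.
\end{enumerate}
\end{theorem}

\begin{theorem} \label{theorem:open}
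Consider a mixing channel without feedback, mixing arrivals and a unique crossing.
If $\theta_{\ol}^* \leq 1$, then
\begin{equation*}
\lim_{\tau \rightarrow \infty} - \tau^{-1} \log L_{\ol}^*(\tau) = \theta_{\ol}^* .
\end{equation*}
Otherwise, all limit points lie in $[1, \theta_{\ol}^*]$.
\end{theorem}

\begin{corollary} \label{corollary:general}
Both theorems hold for memoryless channels with standard Borel alphabets, where $E(\theta)$ is the supremum of Gallager's function over finitely supported input distributions.
\end{corollary}

The corollary covers independent block fading with Gaussian noise and a per-block power constraint, each block being one slot.
The next three subsections prove the theorems, and the fourth proves the corollary.

\subsection{A Lower Bound for All Codes}
\label{section:Converse}

Fix $\theta$ with $\Lambda(\theta) > E(\theta)$.
We show that every system has
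\begin{equation} \label{eq:converse}
L(\tau) \geq 2^{-\theta \tau - O(\log \tau)} ,
\end{equation}
with constants that do not depend on the system.
When the crossing is unique and $\theta^* < \infty$, such values of $\theta$ come arbitrarily close to $\theta^*$.
Thus \eqref{eq:converse} gives the converse half of both theorems.
The argument allows the transmitter free access to all past counts and, in the feedback setting, to all past outputs.
It therefore covers any acknowledgments computed by the receiver.

\emph{Reduction to lists.}
Let $n$ and $t_0$ be multiples of $N_0$, and divide the time after $t_0$ into blocks of $n$ slots.
Condition on the shared randomness and on the entire history up to $t_0$.
Let $Z_m$ be the data that arrive in the first $m$ blocks, and put $t_1 = t_0 + mn$.
Let $\mathcal{L}_m$ consist of the $J = 2^{\tau+1} |\mathcal{C}|$ most probable values of $Z_m$, given the counts and outputs of these blocks.

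Given those counts and outputs, everything the receiver sees later depends on $Z_m$ only through the pair $(M_{t_1}, c_{t_1})$.
Even if this pair is revealed, the best estimate of $Z_m$ is thus a function of it.
At most $J$ pairs have $Q_{t_1} \leq \tau$.
The probability that $Q_{t_1} \leq \tau$ and $Z_m$ is decoded correctly is therefore at most $\Pr(Z_m \in \mathcal{L}_m)$, and so
\begin{equation} \label{eq:list}
\Pr(Z_m \notin \mathcal{L}_m) \leq \Pr(Q_{t_1} > \tau)
+ \sum_{t_0 < t \leq t_1} \Pr(\hat{S}_t \neq S_t) .
\end{equation}

\emph{Change of measure.}
Let $\mu$ be the law of the vector $a = (A_1, \ldots, A_n)$, and let $|a|$ be the sum of its entries.
By \eqref{eq:arrivals} and Lemma~\ref{lemma:limit}, we can fix $n$ and then a finite $a_0$ such that
\begin{equation*}
z = \sum_{|a| \leq a_0} \mu(a) 2^{\theta |a|} \geq 2 \kappa^2 2^{e_n} .
\end{equation*}
Define an auxiliary law $\tilde{P}$ by running the same transmitter in a different environment.
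The count vectors $a_i$ of successive blocks are independent, with law $\tilde{\mu}(a) = \mu(a) 2^{\theta|a|}/z$ on $|a| \leq a_0$.
The data bits remain uniform.
In block $i$, the transmitter applies a codeword $u_i$ that is determined by the earlier outputs and by the arrivals through the end of that block.
The output $y_i$ is drawn from
\begin{equation*}
V(y|u_i) = \frac{W_n(y|u_i)^s q(y)^{1-s}}{\sum_{y'} W_n(y'|u_i)^s q(y')^{1-s}} .
\end{equation*}
By \eqref{eq:center}, we have $s \log (V/W_n) + (1-s) \log (V/q) \leq s e_n$ wherever $V > 0$.
Equivalently,
\begin{equation} \label{eq:tilt}
V / W_n \leq 2^{e_n} (q/V)^{\theta} .
\end{equation}
Introduce the backlog variable
\begin{equation*}
D_m = \sum_{i=1}^m \Big( |a_i| + \log \frac{q(y_i)}{V(y_i|u_i)} \Big) .
\end{equation*}
Under the true law $P$, the counts, data and output of block $i$ have conditional probability at least $\kappa^{-2} \mu(a_i) 2^{-|a_i|} W_n(y_i|u_i)$.
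Combining this with \eqref{eq:tilt} and the choice of $z$, we find that every $m$-block history in the support of $\tilde{P}$ satisfies
\begin{equation} \label{eq:ratio}
\tilde{P} \leq 2^{\theta D_m - m} P .
\end{equation}

\emph{First passage.}
Put $d = \log J + 2 \log \tau$ and $m_0 = \lceil \theta d \rceil + 2$.
We need three estimates under $\tilde{P}$.
First, \eqref{eq:ratio} gives $\tilde{P}(D_{m_0} < d) \leq 1/4$.
Second, Markov's inequality gives $\tilde{P}(q/V > \tau^2) \leq \tau^{-2}$ in each block.
Third, an $m$-block history has $\tilde{P}$-probability exactly $2^{-D_m} \prod_i \tilde{\mu}(a_i) q(y_i)$.
Summing over counts, outputs and the at most $J$ listed data values yields
\begin{equation*}
\tilde{P}(Z_m \in \mathcal{L}_m, \, D_m \geq d) \leq J 2^{-d} = \tau^{-2} .
\end{equation*}

Let $G_m$ be the event that $m$ is the first index with $D_m \geq d$, that $D_m \leq d + a_0 + 2 \log \tau$, and that $Z_m \notin \mathcal{L}_m$.
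It depends only on the first $m$ blocks.
Since $m_0 = O(\tau)$, the three estimates show that
\begin{equation*}
\sum_{m \leq m_0} \tilde{P}(G_m) \geq \frac{3}{4} - \frac{2 m_0}{\tau^2} \geq \frac{1}{2}
\end{equation*}
for large $\tau$.
Applying \eqref{eq:ratio} on each $G_m$, we obtain
\begin{equation*}
\sum_{m \leq m_0} P(Z_m \notin \mathcal{L}_m)
\geq \tfrac{1}{2} \, 2^{-\theta (d + a_0 + 2 \log \tau)} .
\end{equation*}
Now remove the conditioning.
By \eqref{eq:list}, the left side is at most $m_0$ times the sum of the loss terms over the $m_0 n$ slots that follow $t_0$.
Tiling the time axis with such windows proves \eqref{eq:converse}.

\subsection{Retransmission over a Noisy Channel}
\label{section:Stack}

We turn to achievability with feedback.
Fix $\theta$ with $\Lambda(\theta) < E(\theta)$.
A block will consist of $n$ data slots followed by $n_0$ control slots, where $n + n_0$ is a multiple of $N_0$.

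\emph{Control signals.}
Let $\theta' = \min\{\theta, 1\}$.
By Lemma~\ref{lemma:limit}, $E(\theta') > 0$.
The random coding bound~\cite[Thm.~5.6.1]{Gallager} provides two codewords of length $n_0$ whose average error probability under $W_{n_0}$ is at most $2^{-e_{n_0}(\theta')}$.
By \eqref{eq:mixing}, we can fix $n_0$ so that each of the two errs with probability at most $1/4$ from every initial state.
These codewords carry one control bit per block.

\emph{Two prefix codes.}
For $p(u) > 0$, let $k(u) = \lfloor - \log p(u) \rfloor$, so that $\sum_u 2^{-k(u)} \geq 1$.
Add these terms in decreasing order.
Each partial sum is a multiple of the next term, so some partial sum equals one.
The codewords used in that sum can therefore be labeled by a complete prefix code with lengths $k(u)$.
Every infinite binary string begins with exactly one such \emph{input label}.

For each output block $y$ with $\phi(y) > 0$, take a second prefix code, consisting of \emph{return labels} with lengths
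\begin{equation*}
\ell(u|y) = \Big\lceil - \log \frac{p(u) W_n(y|u)^s}{\phi(y)} \Big\rceil .
\end{equation*}
It is defined on those $u$ for which the fraction is positive, and it exists by Kraft's inequality.
Note that
\begin{equation} \label{eq:net}
\ell(u|y) - k(u) \leq \log \frac{\phi(y)}{W_n(y|u)^s} + 2 .
\end{equation}
Let $k_0$ bound the lengths of all labels of both kinds.

\emph{The stack.}
The transmitter keeps an infinite binary string with finitely many ones, initially all zeros.
Only the part up to the last one is stored, and we call its length the height of the stack.
Bits are popped and pushed at the front.
In each block, the transmitter performs three steps.
\begin{enumerate}
\item It pops an input label and sends the corresponding $u$.
\item It pushes the bits that arrive during the block.
\item At the end of the block, it pushes the return label of $u$ for the observed output $y$.
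\end{enumerate}
These steps are reversible.
From the final stack and $y$, one reads the return label and learns $u$.
One then pops the arrivals, whose number is known, and pushes back the input label of $u$.
A receiver that learns the stack at one block boundary thus recovers all earlier data.

Let $B_i$ be the height at the start of block $i$, and let $|a_i|$ be the number of bits that arrive in that block.
Then
\begin{equation*}
B_{i+1} \leq \max\{B_i, k_0\} + \xi_i ,
\end{equation*}
where $\xi_i = |a_i| + \ell(u_i|y_i) - k(u_i)$.
Given the past, $a_i$ and $y_i$ are independent.
By \eqref{eq:service}, \eqref{eq:arrivals} and \eqref{eq:net}, the conditional mean of $2^{\theta \xi_i}$ is at most $4^{\theta} \kappa^4 2^{(n + n_0)\Lambda - nE}$.
We fix $n$ so large that
\begin{equation} \label{eq:drift}
\Ex \big[ 2^{\theta \xi_i} \,\big|\, \text{past} \big] \leq 1/2 .
\end{equation}
Because \eqref{eq:service} holds for each codeword separately, the stack contents need not be uniformly distributed.

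It follows that $\Ex[2^{\theta B_{i+1}}] \leq ( \Ex[2^{\theta B_i}] + 2^{\theta k_0} )/2$, and hence $\Ex[2^{\theta B_i}] \leq 2^{\theta k_0}$ for all $i$.
During block $i$, the height never exceeds $B_i + |a_i| + k_0$.
The probability that it exceeds a level $\tau'$ in that block is therefore at most
\begin{equation} \label{eq:overflow}
\kappa^2 \, 2^{-\theta (\tau' - 2 k_0) + (n + n_0) \Lambda} .
\end{equation}
Call block $i$ a \emph{landmark} if $B_i \leq k_0$.
Away from landmarks, \eqref{eq:drift} at least halves the mean of $2^{\theta B_i}$ at every step.
Consequently,
\begin{equation} \label{eq:landmark}
\Pr (B_i > k_0, \ldots, B_{i+m} > k_0) \leq 2^{-m} .
\end{equation}
All these bounds remain valid if the stack is sometimes cleared.

\emph{Proof of part (a).}
Group the blocks into frames of $F = \tau^3$ blocks.
In each frame, the transmitter records the position of the first landmark and the stack at that moment.
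The record has $k_0 + \lceil \log F \rceil \leq \tau$ bits, and it is all zeros if there is no landmark.
During the next frame, each of its bits is sent $\tau^2$ times in the control slots.
By the Azuma-Hoeffding inequality, majority decoding of the record fails with probability at most $\tau \exp(-\tau^2/8)$.

Besides the stack, the transmitter stores the current input label, the outputs of the current block, two records, and a counter modulo the frame length.
This takes $O(n + k_0 + \log \tau)$ bits and makes the transmitter time-invariant.
Let $\tau'$ be what remains of the $\tau$ bits, and clear the stack whenever its height would exceed $\tau'$.

To decode frame $j$, the receiver decodes the record of frame $j+1$ and runs the stack backward.
This involves three frames in all.
It succeeds unless frame $j+1$ has no landmark, its record is decoded wrongly, or the stack is cleared in frame $j$ or $j+1$.
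By \eqref{eq:overflow} and \eqref{eq:landmark}, the error probability is at most
\begin{equation} \label{eq:final}
2^{-\theta \tau + O(n + k_0 + \log \tau)} .
\end{equation}
Here $n$ and $k_0$ are constants, so carrying out the construction with a slightly larger $\theta$ proves (a).
Together with \eqref{eq:converse}, this establishes the limit in Theorem~\ref{theorem:feedback}.

\emph{Proof of part (b).}
Never clear the stack, and let frame $j$ have $j$ blocks.
No counter is needed, because the maps may depend on time.
The record of frame $j$ is sent as $h_j = k_0 + \lceil \log j \rceil$ bits, each repeated $\lfloor j/h_j \rfloor$ times.
The probability that it is missing or wrongly decoded is at most $2^{1-j} + h_j \exp(-\lfloor j/h_j \rfloor / 8)$, which is summable.
By the Borel-Cantelli lemma, almost surely all but finitely many records are correct.
The estimates of $S_t$ obtained from successive records then converge to $S_t$, and the receiver outputs their limit.

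In memory, the position of a landmark is kept in self-delimiting binary form.
By \eqref{eq:landmark}, the two stored records occupy $O(\log \tau)$ bits except with probability $O(2^{-\tau^2})$.
With \eqref{eq:overflow}, this gives $\Pr(Q_t > \tau) \leq 2^{-\theta\tau + O(\log \tau)}$ uniformly in $t$.
A slightly larger $\theta$ again absorbs the logarithm.

\subsection{Transmission without Feedback}

Here we adapt the classical analysis of random trellis codes~\cite{Viterbi,Forney} to bursty arrivals.
Fix $\theta \leq 1$ with $\Lambda(\theta) < E(\theta)$, and choose $n$ such that $\zeta = \kappa^2 2^{n(\Lambda - E)} < 1$.

The transmitter maintains a hash $H_t = f_t(H_{t-1}, S_t)$ of $\tau'$ bits, with $H_0$ fixed.
In slots $in+1$ through $(i+1)n$, it sends the codeword $U_i = \psi_i(H_{in})$.
All entries of the tables $f_t$ and $\psi_i$ are independent.
The former are uniform, and the latter have law $p$.
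Storing $U_i$ takes $O(n)$ bits, so we may take $\tau' = \tau - O(n)$.

Write $Y_i$ for the output of block $i$.
To decode $S_t$, the receiver picks a multiple $T \geq t + \tau^2$ of $n$.
Among the data sequences on $[1, T]$ with the correct counts, it chooses one whose codewords $U_i'$ maximize $\prod_{in < T} W_n(Y_i | U_i')$.
The maximum is positive, since the true sequence has a positive product.

Suppose the chosen sequence is wrong in slot $t$.
Let $t_1$ be the last time before $t$ at which its hash agrees with the true one.
Let $t_2$ be the first such time in $[t, T]$, or $T$ if there is none.
The two sequences differ in slot $t_1 + 1$, and their hashes differ strictly between $t_1$ and $t_2$.
Substituting the true data on $(t_1, t_2]$ changes only the factors indexed by $I = \{ i : t_1 < in < t_2 \}$.
Therefore
\begin{equation} \label{eq:detour}
\prod_{i \in I} W_n(Y_i | U_i') \geq \prod_{i \in I} W_n(Y_i | U_i) .
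\end{equation}

Fix $t_1$ and $t_2$.
Condition on the arrivals, the outputs and the table entries read by the true sequence.
There are at most $2^A$ competing segments, where $A = A_{t_1+1} + \cdots + A_{t_2}$.
Until its hash merges with the true one, a competitor reads only entries on which we have not conditioned.
Its codewords thus have law $p$, and a merger at $t_2$ has probability $2^{-\tau'}$.
Put $\chi = 2^{-\tau'}$ if $t_2 < T$, and $\chi = 1$ otherwise.
Raise \eqref{eq:detour} to the power $s$ and apply Markov's inequality.
The conditional probability that some competitor has all the above properties is at most
\begin{equation*}
\min \Big\{ 1, \; \chi \, 2^A \prod_{i \in I} \frac{\phi(Y_i)}{W_n(Y_i|U_i)^s} \Big\} .
\end{equation*}

Since $\theta \leq 1$, we have $\min\{1, x\} \leq x^{\theta}$.
Take expectations, first by applying \eqref{eq:service} block by block given the arrivals, and then by applying \eqref{eq:arrivals} to the periods that meet $(t_1, t_2]$.
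As $|I|$ is within one of $(t_2 - t_1)/n$, the result is $O(\chi^{\theta} \zeta^{(t_2 - t_1)/n})$.
Summing over $t_1 < t \leq t_2$ gives
\begin{equation*}
\Pr(\hat{S}_t \neq S_t) = O \big( 2^{-\theta \tau'} + \zeta^{\tau^2/n} \big) = O(2^{-\theta\tau}) .
\end{equation*}
Together with \eqref{eq:converse}, this proves Theorem~\ref{theorem:open}.

\subsection{General Alphabets}

It remains to prove Corollary~\ref{corollary:general}.
If $\Lambda(\theta) < E(\theta)$, choose a finitely supported $p$ whose Gallager function exceeds $\Lambda(\theta)$.
The densities $w_x$ of the corresponding output laws with respect to their mixture are bounded, and $(\sum_x p(x) w_x^s)^{1/s}$ is uniformly continuous on bounded sets.
Quantizing the vector $(w_x)$ finely therefore produces a finite memoryless channel that still satisfies the strict inequality.
Both constructions apply to this channel.

If $\Lambda(\theta) > E(\theta)$, then the R\'enyi capacity $E(\theta)/\theta$ of order $s$ is finite.
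By~\cite[Thm.~1]{Nakiboglu}, there is a law $q$ from which every output law has R\'enyi divergence of order $s$ at most this capacity.
That statement is \eqref{eq:center} for $n = 1$.
Integrating out one output at a time shows that $q^{\otimes n}$ satisfies \eqref{eq:center} with $nE$ in place of $e_n$, for every feedback codeword.
Section~\ref{section:Converse} now applies, with integrals in place of sums over outputs.

\section{Performance Evaluation}

We now evaluate the optimal decay rate for Gilbert-Elliott channels and return to the design questions raised in~\cite{Parag}.
Let $\eta_c(\theta)$ and $C_c$ be the Gallager function and the capacity of the memoryless channel in state $c$.
Put $\mathbf{D} = \operatorname{diag}(2^{-\eta_b(\theta)}, 2^{-\eta_g(\theta)})$.
Let $\mathbf{P}^{(r)}$ be the entrywise $r$th power of $\mathbf{P}$, and let $\varrho$ denote spectral radius.

\begin{proposition} \label{proposition:GE}
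Every Gilbert-Elliott channel satisfies
\begin{equation*}
- \log \varrho \big( \mathbf{P}^{(1-\theta)} \mathbf{D} \big)
\leq E_{\ol}(\theta) \leq E_{\fb}(\theta) \leq - \log \varrho(\mathbf{P} \mathbf{D}) .
\end{equation*}
For the erasure channel, $E_{\ol} = E_{\fb} = - \log \varrho(\mathbf{P}\mathbf{D})$, where $2^{-\eta_c} = \varepsilon_c + (1 - \varepsilon_c) 2^{-\theta}$.
For the error channel, $E_{\ol} = E_{\fb} = \theta (1 - h_s)$, where $h_s$ is the R\'enyi entropy rate of order $s$ of the noise.
\end{proposition}

\begin{IEEEproof}
Write $W_n = \sum_{\sigma} \pi_{\sigma} W_{\sigma}$, where $\sigma$ ranges over state sequences and $\pi_{\sigma}$ is the probability of $\sigma$.
Let $\phi_{\sigma} = \sum_u p(u) W_{\sigma}(\cdot|u)^s$.
The map $w \mapsto (\sum_u p(u) w_u^s)^{1/s}$ is concave, so $\phi^{1/s} \geq \sum_{\sigma} \pi_{\sigma} \phi_{\sigma}^{1/s}$.
The product of the single-letter distributions $q$ in \eqref{eq:center}, followed by H\"older's inequality, gives
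\begin{equation} \label{eq:states}
\sum_y \phi_{\sigma}(y)^{1/s} \geq \prod_t 2^{-\eta_{\sigma_t}} ,
\end{equation}
with or without feedback.
Summing over $\sigma$ yields the upper bound.

For uniform open-loop inputs, \eqref{eq:states} is an equality by symmetry.
Subadditivity of $x^s$ and Jensen's inequality give
\begin{equation*}
\phi^{1/s} \leq \Big( \sum_{\sigma} \pi_{\sigma} \cdot \pi_{\sigma}^{s-1} \phi_{\sigma} \Big)^{1/s}
\leq \sum_{\sigma} \pi_{\sigma}^{1-\theta} \phi_{\sigma}^{1/s} ,
\end{equation*}
which yields the lower bound.

On the erasure channel, uniform inputs give $\sum_y \phi^{1/s} = \Ex[2^{-\theta(n - \nu)}]$, where $\nu$ counts erasures.
This meets the upper bound.
On the error channel, every codeword maps noise blocks $v$ bijectively to outputs.
The uniform $q$ in \eqref{eq:center} and the uniform $p$ then give matching bounds, namely $e_n = \theta n - s^{-1} \log \sum_v \Pr(v)^s$.
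\end{IEEEproof}

\subsection{The Value of Feedback}

\begin{corollary}
Consider the Gilbert-Elliott erasure or error channel, with Bernoulli arrivals of geometric packets whose mean length is at least two bits.
The optimal decay rate of the loss is the same with and without feedback.
\end{corollary}

\begin{IEEEproof}
If the mean length is $1/\rho \geq 2$, then $\Lambda(\theta) = \infty$ for $\theta \geq -\log(1 - \rho)$.
Hence $\theta^* \leq 1$, and Proposition~\ref{proposition:GE} and the two theorems apply.
\end{IEEEproof}

For the parameters used in~\cite{Parag}, solving $\Lambda = E$ numerically gives $\theta^* \approx 0.0044$ per bit, far below one.
On that link, a transmitter that receives no acknowledgments can match the loss exponent of the best retransmission scheme.
The next result shows that the threshold $\theta^* = 1$ in Theorem~\ref{theorem:open} cannot be raised.

\begin{proposition}
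Consider a binary symmetric channel with crossover probability in $[0.05, 0.5)$, and arrivals at a constant rational rate $R$.
There is a $\theta_1 > 1$, depending only on the channel, such that $1 < \theta^* < \theta_1$ implies
$\limsup_{\tau} - \tau^{-1} \log L_{\ol}^*(\tau) < \theta^*$.
\end{proposition}

\begin{IEEEproof}
Barg and McGregor~\cite{Barg} proved that, for these channels, the reliability function of block codes equals $E(1) - r$ on an interval of rates $r$ just below the critical rate $E'(1)$.
For $\theta^*$ slightly above one, $r = E'(\theta^*)$ lies in this interval.
Since $E$ is strictly concave and $E(\theta^*) = \theta^* R$, we have $r < R$ and
\begin{equation} \label{eq:gap}
E(1) - r < E(\theta^*) - \theta^* r = \theta^* (R - r) .
\end{equation}

Let $n$ be the least multiple of $N_0$ with $(R - r) n \geq \tau + 3$.
Take a window of $n$ slots, and condition on the past and on the shared randomness.
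Sort the $2^{Rn}$ data values into classes according to the final memory.
At most a quarter of the values lie in classes that have $Q \leq \tau$ and fewer than $2^{rn}$ members.
Thus either half of the values overflow, or a quarter lie in classes with at least $2^{rn}$ members.
Each such class is a block code of rate at least $r$, and later outputs cannot distinguish its members.
Hence $L(\tau) \geq 2^{-n(E(1) - r) - o(n)}$, and \eqref{eq:gap} completes the proof.
\end{IEEEproof}

\subsection{Accuracy of Fluid Models}

The fluid model serves $C_c$ bits per slot in state $c$.
Its decay rate $\theta_{\mathrm{fl}}$ is the crossing point of $\Lambda$ with $- \log \varrho(\mathbf{P} \mathbf{D}_{\mathrm{fl}})$, where $\mathbf{D}_{\mathrm{fl}} = \operatorname{diag}(2^{-\theta C_b}, 2^{-\theta C_g})$.

\begin{corollary}
For every Gilbert-Elliott channel, $\theta_{\ol}^* \leq \theta_{\fb}^* \leq \theta_{\mathrm{fl}}$.
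Suppose further that $R = \lim_{\theta \downarrow 0} \Lambda(\theta)/\theta$ satisfies $C_b < R < (\beta C_b + \alpha C_g)/(\alpha + \beta)$.
If $\alpha, \beta \rightarrow 0$ in a fixed ratio, with the other parameters fixed, then all three rates are asymptotic to
\begin{equation*}
\frac{1}{\ln 2} \Big( \frac{\alpha}{R - C_b} - \frac{\beta}{C_g - R} \Big) .
\end{equation*}
\end{corollary}

\begin{IEEEproof}
The ordering follows from Proposition~\ref{proposition:GE} and $\eta_c(\theta) \leq \theta C_c$.
Write $\mathbf{P} = \mathbf{I} + h \mathbf{G}$, where $\mathbf{G}$ has off-diagonal entries $\alpha_0$ and $\beta_0$, and set $\theta \ln 2 = h x$.
As $h \rightarrow 0$, we have $h^{-\theta} \rightarrow 1$ and $\eta_c(\theta) = \theta C_c + o(h)$.
After multiplication by $2^{\Lambda(\theta)}$, each of the matrices $\mathbf{P}^{(1-\theta)} \mathbf{D}$, $\mathbf{P}\mathbf{D}$ and $\mathbf{P}\mathbf{D}_{\mathrm{fl}}$ therefore equals
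\begin{equation*}
\mathbf{I} + h \big( \mathbf{G} + x \operatorname{diag}(R - C_b, R - C_g) \big) + o(h) .
\end{equation*}
Put $x_0 = \alpha_0/(R - C_b) - \beta_0/(C_g - R)$.
The matrix in parentheses has determinant $x (x_0 - x)(R - C_b)(C_g - R)$, and its trace is negative for $0 < x < x_0$.
Its largest eigenvalue is thus negative for $0 < x < x_0$ and positive for $x > x_0$.
This locates all three crossings.
\end{IEEEproof}

The limiting expression is the familiar decay rate of a two-state fluid queue~\cite{AMS}.
The fluid model is thus never pessimistic on these channels, and under the stated load condition it becomes exact as the coherence time grows.
Elsewhere it can fail badly.
For a constant arrival rate below the capacity of a noisy binary symmetric channel, it predicts an infinite decay rate, whereas $\theta^*$ is finite because $E$ is bounded.

\subsection{Limited Feedback and Unknown Parameters}

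The system of~\cite{Parag} returns one bit per codeword, and its code rate must be tuned to the channel.
The next result shows that the optimal exponent requires neither more feedback on the erasure channel nor any tuning on the error channel.
Part (a) draws on ideas from~\cite{SahaiBalance,Sundararajan}, and part (b) has a source coding precedent in~\cite{Merhav}.

\begin{proposition}
\begin{enumerate}
\item[(a)] On the Gilbert-Elliott erasure channel, every decay rate below $\theta_{\fb}^*$ is attained with one feedback bit per $N$ slots, for any fixed $N$.
\item[(b)] One sequence of feedback transmitters, depending only on $\tau$ and $N_0$, attains a decay rate of at least $\theta_{\fb}^*$ on every Gilbert-Elliott error channel with $0 < p_b, p_g < 1/2$, for all mixing arrivals of period $N_0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The derivation of \eqref{eq:final} used only reversibility, the control signals and \eqref{eq:drift}.
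It remains valid when $n + k_0 = o(\tau)$.
In both parts, the transmitter pops $n$ bits $u$ and sends them uncoded, and the control signals are open-loop.

(a) Any given $\nu$ columns of a uniform $(\nu+1) \times n$ binary matrix are dependent with probability less than $1/2$.
By a union bound, for each $\nu$ there is a family of $n+1$ such matrices in which every set of $\nu$ columns is independent for some member.
The receiver reports the number $\nu$ of erasures and a member suited to the erased positions.
This takes $O(N \log n)$ idle slots, which we add to the block.
The transmitter pushes the product of that matrix with $u$, from which the receiver can recover the erased bits.
The conditional mean of $2^{\theta \xi_i}$ is at most $2^{n(\Lambda - E) + O(\log n)}$, so \eqref{eq:drift} holds for large $n$.

(b) Enumerate the rational tuples $(\alpha, \beta, p_b, p_g, \theta)$ in the admissible range.
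For the $j$th tuple, let $P_j$ be the law of the noise block, and let $q_j$ be the distribution proportional to $P_j^{1/(1+\theta)}$.
The transmitter pushes a Shannon codeword of the noise $u \oplus y$ for the distribution $2^{-n-1} + \sum_{j \geq 1} 2^{-j-1} q_j$.
We may then take $k_0 = n + 1$.
Choose $n_0 = 1$ and $n \sim \sqrt{\tau}$, with $n+1$ a multiple of $N_0$.
Each control bit is wrong with conditional probability at most $\max_c p_c < 1/2$, so majority decoding still fails with probability $\exp(-\Omega(\tau^2))$.

Let $P$ be the true noise law, let $0 < \theta < \theta_{\fb}^*$ be rational, and let $\delta > 0$.
Some fixed tuple $j$ with this $\theta$ has $2^{-\delta n} \leq P/P_j \leq 2^{\delta n}$ for all $n$.
The length $\ell$ of the pushed codeword therefore satisfies
\begin{equation*}
\Ex[2^{\theta \ell} \mid \text{past}]
= O \Big( 2^{\delta n} \big( \textstyle\sum_v P_j(v)^s \big)^{1/s} \Big)
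= O \big( 2^{n(\theta - E + 2\delta)} \big) .
\end{equation*}
For $2\delta < E - \Lambda$, this gives \eqref{eq:drift} for all large $n$.
\end{IEEEproof}

\section{Conclusions}

This work identifies the best queue decay rate that any code can achieve over a mixing finite-state channel with output feedback, for mixing arrivals with a unique crossing.
The usual rule, which equates effective bandwidth with effective capacity, is correct once effective capacity is taken to be $E(\theta)/\theta$.
Every smaller decay rate is attained by a form of retransmission in which the transmitter queues only the receiver's remaining uncertainty about each codeword.
Without feedback, the same rule is exact for $\theta^* \leq 1$ and can fail just beyond.
We have not determined the open-loop exponent for $\theta^* > 1$, where it is constrained by the unknown low-rate reliability of block codes.
The subexponential factor in the loss and the least decoding delay compatible with the optimal buffer also remain open.

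\end{document}
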